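\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Shape-Constrained Density Estimation Via Optimal Transport: An Elementary Proof of the Convexity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cumings-Menon (2017) estimates a density by minimizing a regularized Wasserstein distance subject to a shape constraint. His algorithm and his inference rest on one theorem, which gives the gradient and Hessian of the objective function and establishes convexity under a rule for choosing the coordinate that absorbs the mass constraint. We prove this theorem from a two-sided bound on a single relative entropy. The proof needs no duality theory, no envelope, implicit function or inverse function theorem, and no Perron--Frobenius theorem.

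The rule depends on the point at which it is applied, and we show that the convexity claim is false without it for every $\rho$-concavity constraint with $\rho<1$. Our method also covers more general shape constraints and gives the limiting distribution on a fixed mesh. We do not prove a limit theorem for a growing mesh. The pointwise one stated in that paper is shown to be false.
\end{abstract}

\section{Introduction}

A restriction on the shape of a density can do much of the work that is otherwise left to a bandwidth. Grenander (1956) demonstrated this for monotone densities, and Dümbgen and Rufibach (2009) developed the theory for $\log$-concave ones. Koenker and Mizera (2010) admitted heavier tails by working with $\rho$-concavity, which for $\rho<0$ asks that $f^{\rho}$ be convex.

Optimal transport offers a different measure of fit. Cumings-Menon (2017), hereafter CM, projects a kernel density estimate onto the $\rho$-concave densities using the regularized Wasserstein distance of Cuturi (2013). More recently, Matsuda and Wong (2026) studied unregularized projections on the line, where the problem is convex in the quantile function. We take Theorem 6 of CM, the convexity theorem, as that paper's main result. Its algorithm is built on it, the proofs of its limiting distribution and its test (Theorems 4 and 5) appeal to it, and Theorem 7 extends it. CM proves it by applying the envelope theorem to a dual problem, differentiating the matrix scaling equations implicitly, and locating the eigenvalues of the result with the Perron--Frobenius theorem.

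Other routes to these derivatives are known. The shortest we are aware of begins with Cuturi and Peyré (2016), who computed the Legendre transform of the regularized distance and its Hessian. Bigot, Cazelles, and Papadakis (2019) deduced strong convexity from these formulas, and Legendre duality together with the inverse function theorem recovers the Hessian of the distance itself. Luise et al.\ (2018) and Klatt, Tameling, and Munk (2020) instead apply the implicit function theorem to the optimality conditions. The work closest to our argument is Léger (2021, Lemma 3), who uses the Legendre transform to show that the Bregman divergence of the regularized distance is the relative entropy between optimal couplings. This is a form of the Pythagorean identity of Csiszár (1975).

Neither the formulas nor this identity are new. Our contribution is to put the identity first, where it takes one line, and to bound the relative entropy from both sides. The lower bound is strict convexity. The upper bound, evaluated at one explicit coupling, identifies the gradient. Together they show that the optimal coupling moves by no more than a constant times the change in its marginals. This estimate takes the place of the implicit function theorem, and the Hessian follows by linearizing a logarithm.

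The approach has two further benefits. First, it yields a global tangent inequality at every point where CM's argument yields a positive definite Hessian. Second, convexity is obtained without second derivatives, so nonsmooth parameterizations require no extra work.

Two statements in CM cannot be proved as they are printed. The convexity of the optimization problem must be understood as holding where the theorem's hypothesis on the omitted coordinate holds, and for $\rho>1$ that hypothesis must be reversed. We prove this version and show that both qualifications are needed. Also, the pointwise limit theorem for a growing mesh, Theorem 2 of CM, fails for some of the bandwidths it allows. We prove a limit theorem only for a fixed mesh, and we make no claim about CM's test.

The second section proves the lemma on optimal transport, and the third deduces the convexity theorem. The whole proof consists of Lemma 1 and Theorem 2. The fourth and fifth sections treat the limiting distribution and general shape constraints, and the appendix contains the counterexample for a growing mesh.

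Throughout, the mesh has vertices $\mathbf{a}_1,\dots,\mathbf{a}_m\in\mathbb{R}^d$, with $m\geq2$. As in CM, a \textit{density} on the mesh is a nonnegative vector whose elements sum to $m$. We write $D_u$ for the diagonal matrix with diagonal $u$, $\one$ for a vector of ones, $L^{+}$ for the Moore--Penrose pseudoinverse, and $\|\cdot\|$ for the Euclidean norm of the entries of a vector or matrix. Scalar functions act on vectors element by element, and $0\log0=0$.

\section{Regularized Optimal Transport}

Fix $\gamma>0$ and let $M_{ij}:=\|\mathbf{a}_i-\mathbf{a}_j\|^2$. A \textit{coupling} of the densities $f$ and $\mu$ is a nonnegative matrix with row sums $f$ and column sums $\mu$. The couplings form a compact set $\Psi(f,\mu)$, which contains $f\mu^T/m$. Define
\[
W_\gamma(f,\mu):=\min_{\varphi\in\Psi(f,\mu)}J(\varphi),\qquad
J(\varphi):=\sum_{i,j}\varphi_{ij}\left(M_{ij}+\gamma\log\varphi_{ij}\right).\tag{1}
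\]

Suppose $f$ and $\mu$ are positive, and let $\psi$ be an optimal coupling. We recall why $\psi$ has its familiar form. If it had a zero entry, a step of size $t$ toward $f\mu^T/m$ would change $J$ by $ct\log t+O(t)$ with $c>0$, which is negative for small $t$. Thus $\psi$ is positive, and the Lagrange conditions for the linear constraints give $x,y\in\mathbb{R}^m$ with
\[
M_{ij}+\gamma\log\psi_{ij}=x_i+y_j.\tag{2}
\]
We normalize by $\one^Tx=0$, so that $\psi$ determines $x$ and $y$, and we set
\[
P:=\psi D_\mu^{-1},\qquad L:=D_f-\psi P^T,\qquad B:=\gamma L^{+}.
\]
In the following lemma, primes refer to a second pair of densities $(f',\mu')$ and any optimal coupling $\psi'$ of that pair. Differences are written $\Delta f:=f'-f$, and so on.

\medskip
\textbf{Lemma 1:} \textit{Fix positive densities $f$ and $\mu$, and let $\epsilon:=\|\Delta f\|+\|\Delta\mu\|$. Then}
\[
\frac{\gamma}{2m}\|\Delta\psi\|^2\leq W_\gamma(f',\mu')-W_\gamma(f,\mu)-x^T\Delta f-y^T\Delta\mu=O(\epsilon^2),\tag{3}
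\]
\textit{where the inequality holds for all densities $f',\mu'$ and the estimate holds as $\epsilon\rightarrow0$. In particular, $\psi$ is unique. The matrices $L$ and $B$ are positive semidefinite with nullspace spanned by $\one$, and}
\[
\Delta x=B(\Delta f-P\Delta\mu)+O(\epsilon^2).\tag{4}
\]

\textit{Proof:} Use (2) to eliminate $M$ from $J$. For every $\varphi\in\Psi(f',\mu')$ this gives
\[
J(\varphi)=x^Tf'+y^T\mu'+\gamma\KL(\varphi),\qquad
\KL(\varphi):=\sum_{i,j}\varphi_{ij}\log\frac{\varphi_{ij}}{\psi_{ij}}.\tag{5}
\]
Hence $\psi'$ minimizes $\KL$ over $\Psi(f',\mu')$, and the middle expression in (3) equals $\gamma\KL(\psi')$. Since $\varphi$ and $\psi$ have the same total mass, we have the standard bounds
\[
\frac{\|\varphi-\psi\|^2}{2m}\leq\KL(\varphi)\leq\sum_{i,j}\frac{(\varphi_{ij}-\psi_{ij})^2}{\psi_{ij}}.\tag{6}
\]
The first holds because $(t\log t)''\geq1/m$ on $(0,m]$, and the second because $\log t\leq t-1$. Apply the first to $\psi'$ and the second to
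\[
\varphi:=\psi+(f'\mu'^T-f\mu^T)/m,
\]
which has marginals $f'$ and $\mu'$, equals $\psi+O(\epsilon)$, and is therefore positive for small $\epsilon$. This proves (3).

By (3), $\Delta\psi=O(\epsilon)$. Subtracting (2) from its primed counterpart thus gives
\[
\psi_{ij}(\Delta x_i+\Delta y_j)=\gamma\psi_{ij}\log\left(1+\Delta\psi_{ij}/\psi_{ij}\right)=\gamma\Delta\psi_{ij}+O(\epsilon^2).
\]
The row sums and column sums of this equation are
\[
D_f\Delta x+\psi\Delta y=\gamma\Delta f+O(\epsilon^2),\qquad
\psi^T\Delta x+D_\mu\Delta y=\gamma\Delta\mu+O(\epsilon^2).
\]
Subtracting $P$ times the second from the first leaves $L\Delta x=\gamma(\Delta f-P\Delta\mu)+O(\epsilon^2)$. Finally, $L$ is symmetric, and expanding the square shows that
\[
u^TLu=\sum_{i,j}\psi_{ij}\left(u_i-(P^Tu)_j\right)^2.\tag{7}
\]
Since $\psi$ is positive and $P^T\one=\one$, this vanishes exactly when $u$ is constant. This proves the claims about $L$ and $B$. As $\one^T\Delta x=0$, it also gives $\Delta x=L^{+}L\Delta x$, and (4) follows.
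\done

\textbf{Remark:} Identity (5) uses only (2), so any matrix satisfying (2) is the optimal coupling of its own marginals. Take $x=\mathbf{0}$ and choose $y$ to make the column sums equal to $\mu$. By (3), the vector of row sums is then the unique unconstrained minimizer of $W_\gamma(\cdot,\mu)$. We denote it by $f_{unc}$.
\done

\section{Shape-Constrained Density Estimation}

Let $\mu$ be a positive density. In CM it is a Gaussian kernel density estimate evaluated on the mesh. Define $\alpha(t):=t^{1/\rho}$ on $t>0$ when $\rho\neq0$, and $\alpha(t):=\exp(t)$ in the $\log$-concave case $\rho=0$. In both cases $\alpha'$ never vanishes and
\[
\alpha''=(1-\rho)(\alpha')^2/\alpha.
\]
One coordinate, $k$, is used to satisfy the mass constraint, and we list it last. For $g\in\mathbb{R}^{m-1}$, let
\[
f(g):=\left(\alpha(g),\;m-\one^T\alpha(g)\right),
\]
and let $U$ be the open set on which $f(g)$ is defined and positive. The optimization problem is
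\[
\min_{g\in\Gamma\cap U}\;F(g),\qquad F(g):=W_\gamma(f(g),\mu).\tag{8}
\]
Here $\Gamma$ is the set of $g$ that agree, on a prescribed set of vertices other than $\mathbf{a}_k$, with a concave function when $\rho\geq0$ and with a convex function when $\rho<0$. By the linear inequalities of Afriat (1972), $\Gamma$ is a convex polyhedral cone. It is unchanged by adding multiples of $\one$.

The next result is Theorem 6 of CM, together with the $\log$-concave case from its first appendix. The quantities $x$ and $B$ are evaluated at $(f(g),\mu)$.

\medskip
\textbf{Theorem 2:} \textit{(i) $W_\gamma(f,\mu)$ is strictly convex in $f$.}

\textit{(ii) At every $g\in U$, the gradient and Hessian of $F$ are}
\[
r=D_{\alpha'(g)}(x_{-k}-x_k\one),\qquad H=ABA^T+C,\tag{9}
\]
\textit{where $A:=\left[\,D_{\alpha'(g)}\;\;\;{-\alpha'(g)}\,\right]$ and $C:=D_{\alpha''(g)}D_{x_{-k}-x_k\one}$.}

\textit{(iii) Suppose that, at $g$,}
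\[
(1-\rho)(x_i-x_k)\geq0\quad\textit{for all }i,\tag{10}
\]
\textit{which for $\rho<1$ is the rule $k\in\arg\min_ix_i$. Then $H$ is positive definite, and}
\[
F(g')>F(g)+r^T(g'-g)\quad\textit{for all }g'\in U,\;g'\neq g.\tag{11}
\]
\textit{Thus, on any convex subset of $U$ on which (10) holds, (8) is a convex problem with a strictly convex objective function.}

\medskip
\textit{Proof: (i):} Take $\mu'=\mu$ in (3). If $f'\neq f$ then $\Delta\psi\neq0$, so $W_\gamma(\cdot,\mu)$ lies strictly above its tangent plane at each positive $f$. Averaging this inequality over the endpoints of a segment through $f$ gives strict convexity. If an interior point of a segment has zero coordinates, the whole segment shares them. We then delete those rows, as Lemma 1 does not use that $M$ is square.

\textit{(ii):} By (3) and (4), $W_\gamma(\cdot,\mu)$ has gradient $x$ and Hessian $B$ on the positive densities. The Jacobian of $f(g)$ is $A^T$, so the chain rule gives $r=Ax$. Differentiating the factor $x$ gives $ABA^T$, and differentiating the factor $A$ gives $C$.

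\textit{(iii):} Under (10), each function $t\mapsto(x_i-x_k)\alpha(t)$ is convex. Since $f(g')\neq f(g)$, (3) gives
\[
F(g')-F(g)>x^T\left(f(g')-f(g)\right)=\sum_{i\neq k}(x_i-x_k)\left(\alpha(g_i')-\alpha(g_i)\right)\geq r^T(g'-g).
\]
This is (11), and the last claim follows by averaging, since $\Gamma$ is convex. For $v\neq0$, the vector $p:=A^Tv$ is nonzero and sums to zero. Hence $p^TBp>0$, and
\[
v^THv=p^TBp+(1-\rho)\sum_i(x_i-x_k)\,p_i^2/f_i\tag{12}
\]
is positive.
\done

This completes the proof of the convexity theorem. Since $x$ depends on $g$, an index $k$ that satisfies (10) at one point need not satisfy it at another. The following proposition shows that this matters. It also gives a weaker condition for $H$ to be positive definite, which holds throughout a neighborhood of $f_{unc}$.

\medskip
\textbf{Proposition 3:} \textit{(i) If $\rho<1$, then $F$ is not convex on $\Gamma\cap U$, for any mesh, $\gamma$, $\mu$, and $k$.}

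\textit{(ii) If $\rho\neq1$ and (10) holds at a solution $g$ of (8), then $f(g)=f_{unc}$.}

\textit{(iii) $H$ is positive definite whenever $(1-\rho)(x_i-x_k)>-\gamma$ for all $i$.}

\medskip
\textit{Proof: (i):} By (2), $\psi_{ij}=\psi_{kj}\exp((x_i-x_k-M_{ij}+M_{kj})/\gamma)$. Summing over $j$ gives
\[
\left|x_i-x_k-\gamma\log(f_i/f_k)\right|\leq\max_{l,j}M_{lj}.\tag{13}
\]
The vector $t\one$ is feasible when $s:=\alpha(t)<m/(m-1)$. As $s\rightarrow0$, (9) and (13) give
\[
\frac{d}{dt}F(t\one)=\alpha'(t)\left(\gamma(m-1)\log s+O(1)\right),
\]
which tends to zero because $|\alpha'(t)|$ is a constant times $s^{1-\rho}$. If $0\leq\rho<1$, this derivative approaches zero from below as $t$ decreases. If $\rho<0$, it approaches zero from above as $t$ increases. In neither case is it nondecreasing.

\textit{(ii):} Both $\one$ and $-\one$ are feasible directions, so $0=\one^Tr=\sum_{i\neq k}\alpha'(g_i)(x_i-x_k)$. By (10), no two terms have opposite signs. Hence $x$ is constant, and $f(g)=f_{unc}$ by (3).

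\textit{(iii):} Identity (12) holds at every $g\in U$. Since $p$ sums to zero, $p=Lu$ for some $u$, that is, $p_i=\sum_j\psi_{ij}(u_i-(P^Tu)_j)$. The Cauchy--Schwarz inequality and (7) give $\sum_ip_i^2/f_i\leq u^TLu=p^TBp/\gamma$. Substituting this in (12) proves the claim.
\done

\textbf{Remark:} For $\rho>1$, condition (10) reads $k\in\arg\max_ix_i$, which agrees with Theorem 7 of CM. The rule $k\in\arg\min_ix_i$ printed in its Theorem 6 is not sufficient in this range. Fix $f$ with $f_{-k}$ constant and $f_k$ so small that, by (13), $x_k<x_i$ for all $i\neq k$. This density is feasible for every $\rho$, while $x$ and $B$ do not depend on $\rho$. For a fixed $p$, (12) is therefore negative when $\rho$ is large.
\done

\section{The Limiting Distribution}

Lemma 1 allows $\mu$ to vary, so it also replaces the delta method calculation in Theorem 4 of CM. The limit law stated there has dimension $m$, and in this section we hold the mesh and $\gamma$ fixed. We use the projection form of the first order conditions, a standard device in sensitivity analysis (Dafermos, 1988). King and Rockafellar (1993) give a general theory of limits of this kind.

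Let $\hat f$ be any minimizer of $W_\gamma(\cdot,\mu)$ over the closure of $f(\Gamma\cap U)$. One exists because the corresponding couplings form a compact set. When $\hat f$ is positive, it equals $f(\hat g)$ for a solution $\hat g$ of (8).

\medskip
\textbf{Theorem 4:} \textit{Suppose that, for the positive input density $\mu^{\circ}$, the minimizer $\tilde f=f(\tilde g)$ is unique and positive. Evaluate $r,H,A,B,P$ at $(\tilde g,\mu^{\circ})$, and suppose $H$ is positive definite. Let $\Pi$ be the projection onto $\Gamma$ in the norm $(v^THv)^{1/2}$. Then, as $e:=\mu-\mu^{\circ}\rightarrow0$,}
\[
\hat g=\Pi\left(\tilde g-H^{-1}r+H^{-1}ABPe\right)+o(\|e\|).\tag{14}
\]
\textit{Suppose also that $\mu$ is random, with $t_N(\mu-\mu^{\circ})\stackrel{d}{\rightarrow}Z$ and $t_N\rightarrow\infty$, and that the active set settles, in the sense that $\hat g$ lies in the relative interior of a fixed face of $\Gamma$ with probability tending to one. If the columns of $E$ are a basis for the span of this face, then}
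\[
t_N(\hat f-\tilde f)\stackrel{d}{\rightarrow}GZ,\qquad G:=A^TE(E^THE)^{-1}E^TABP.
\]

\textit{Proof:} By (3), $W_\gamma(\hat f,\mu)\leq W_\gamma(\tilde f,\mu)\rightarrow W_\gamma(\tilde f,\mu^{\circ})$. Any limit point of the optimal couplings of $(\hat f,\mu)$ therefore couples a feasible density with $\mu^{\circ}$ at a cost of at most $W_\gamma(\tilde f,\mu^{\circ})$. Uniqueness gives $\hat f\rightarrow\tilde f$, so $v:=\hat g-\tilde g\rightarrow0$.

Let $\hat r$ be the gradient at $(\hat g,\mu)$. The first order condition, $\hat r^T(g-\hat g)\geq0$ for all $g\in\Gamma$, says that $\hat g=\Pi(\hat q)$ with $\hat q:=\hat g-H^{-1}\hat r$. Likewise $\tilde g=\Pi(\tilde q)$ with $\tilde q:=\tilde g-H^{-1}r$. By (4) and (9), $\hat r=r+Hv-ABPe+o(\|v\|+\|e\|)$, so
\[
\hat q-\tilde q=H^{-1}ABPe+o(\|v\|+\|e\|).
\]
Since $\Pi$ is Lipschitz, $v=O(\|e\|)$, and (14) follows.

When $\hat g$ is in the relative interior of the face, $E^T\hat r=0$, so $\hat g=Q\hat q$ with $Q:=E(E^THE)^{-1}E^TH$. Taking limits in probability gives $\tilde g=Q\tilde q$. Thus, with probability tending to one, $v=Q(\hat q-\tilde q)$ and $\hat f-\tilde f=A^Tv+o(\|e\|)=Ge+o(\|e\|)$. Slutsky's theorem completes the proof.
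\done

In particular, the limit is Gaussian whenever $Z$ is. The matrix $G$ should be used in place of the one printed in CM. Uniqueness of $\tilde f$ and positive definiteness of $H$ appear as hypotheses because, by Proposition 3, they cannot be inferred from global convexity. Part (iii) of that proposition gives a way to check the second of them.

\section{More General Shape Constraints}

Now let $\alpha$ be any continuous injective map from an open convex subset of $\mathbb{R}^{m-1}$ into $\mathbb{R}^{m-1}$, and let $\Gamma$ be any convex set. Define $f(g)$, $U$, and $F$ as before. Where the derivatives exist, let $A^T$ be the Jacobian of $f(g)$ and let $C:=\sum_{j\neq k}(x_j-x_k)\nabla^2\alpha_j(g)$. The next theorem gives the convexity statements in parts (3) and (4) of Theorem 7 of CM, with the same understanding about $k$ as above.

\medskip
\textbf{Theorem 5:} \textit{(i) Suppose every $\alpha_j$ is convex (respectively, concave). On any convex subset of $U$ on which $x_k=\min_ix_i$ (respectively, $x_k=\max_ix_i$), $F$ is strictly convex and (8) is a convex problem. At almost every point of $U$, $F$ has a second order Taylor expansion with gradient $Ax$ and Hessian $ABA^T+C$.}

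\textit{(ii) If $\alpha\in C^2$, $f(g)=f_{unc}$, and the Jacobian of $\alpha$ is invertible at $g$, then $F$ is strictly convex in a neighborhood of $g$.}

\medskip
\textit{Proof: (i):} Fix $g$ in such a subset, along with its vector $x$. The function $\sum_{j\neq k}(x_j-x_k)\alpha_j(\cdot)$ is convex. If $r$ is a subgradient of it at $g$, the proof of (11) applies unchanged. Aleksandrov's theorem states that a convex function on an open convex set has a second order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). Composing the expansions of the $\alpha_j$ with that of $W_\gamma(\cdot,\mu)$ gives the formulas.

\textit{(ii):} At $g$ we have $x=\mathbf{0}$, so the Hessian is $ABA^T$. It is positive definite because $A^T$ is injective and its range is orthogonal to $\one$. The Hessian is continuous, since $\psi$ and $x$ are continuous by Lemma 1 and $L^{+}=(L+\one\one^T/m)^{-1}-\one\one^T/m$.
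\done

\section{Conclusion}

The gap between the regularized Wasserstein distance and its tangent plane is a relative entropy. Bounding that gap above and below gives strict convexity, the gradient, and the Hessian, and the chain rule carries these over to the shape-constrained problem. For $\rho<1$ that problem is convex near the unconstrained minimizer but not globally, so convexity alone does not certify that a local algorithm has found the estimator. Finding the correct limiting distribution when the mesh grows and $\gamma\rightarrow0$ is a question that we leave open.

\section*{Appendix: A Counterexample for a Growing Mesh}

Let $d=1$. Let $\mu$ be the Gaussian kernel density estimate with bandwidth $\sigma$, based on $N$ independent draws from $\mu^{\star}$, evaluated on the mesh and rescaled to sum to $m$. Write $h:=\sqrt{\sigma^2+\gamma/2}$. Theorem 2 of CM assumes that $\mu^{\star}$ is uniformly continuous and interior to the feasible set, which is described there as strict concavity of $(\mu^{\star})^{\rho}$. It also assumes that $h\rightarrow0$, that $Nh/\log N\rightarrow\infty$, and that the mesh spacing is $o(\sqrt\gamma)$. It concludes that, for some constant $c$,
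\[
\sqrt{Nh}\left(\hat f_i-\mu^{\star}(\mathbf{a}_i)+ch^2\right)\stackrel{d}{\rightarrow}N\left(0,\mu^{\star}(\mathbf{a}_i)/(2\sqrt\pi)\right).\tag{15}
\]
Take $\rho=1$ and $\mu^{\star}(t):=6t(1-t)$ on $[0,1]$, extended by zero. Set
\[
m:=2N^2+1,\qquad\mathbf{a}_i:=(i-1/2)/m,\qquad\sigma:=N^{-9/10},\qquad\gamma:=8\sigma^2.
\]
Let $k=m$ and, as in CM, impose concavity on the vertices $2,\dots,m-1$. The assumptions above all hold, and $1/2$ is a vertex.

\medskip
\textbf{Proposition 6:} \textit{At the vertex $\mathbf{a}_i=1/2$, we have $\hat f_i-\mu^{\star}(1/2)=O_p(N^{-1/12})$. Since $\sqrt{Nh}=O(N^{1/20})$, the left side of (15) converges to zero in probability for every $c$, so (15) is false.}

\medskip
\textit{Proof:} Let $\delta(f,f')$ be the Wasserstein distance of order one between the probability measures $f/m$ and $f'/m$. It equals the $L^1$ distance between their distribution functions, and it bounds the difference between their integrals of any $1$-Lipschitz function (Villani, 2003). Let $W_0$ denote (1) with $\gamma=0$. Jensen's inequality and the bound $|\mathbf{a}_j-\mathbf{a}_l|\leq1$ give $\delta^2\leq W_0/m\leq\delta$.

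Let $\nu$ be $\mu^{\star}$ evaluated on the mesh and rescaled to sum to $m$. It is feasible, and the scale factor is $1+O(1/m)$. The empirical distribution function is uniformly within $O_p(N^{-1/2})$ of the population distribution function, which is Lipschitz. Convolution with the kernel increases this bound by $O(\sigma)$. The kernel estimate has supremum and total variation $O(1/\sigma)$, so replacing its integrals by sums over the mesh adds $O(1/(m\sigma))$. The scale factor of $\mu$ is therefore $1+O_p(N^{-1/2})$, and $\delta(\nu,\mu)=O_p(N^{-1/2})$.

Every coupling has $m^2$ entries and mass $m$, so $|\sum\varphi_{jl}\log\varphi_{jl}|\leq m\log m$. Hence $|W_\gamma-W_0|\leq\gamma m\log m$, and optimality of $\hat f$ gives
\[
\delta(\hat f,\mu)^2\leq W_0(\hat f,\mu)/m\leq W_0(\nu,\mu)/m+2\gamma\log m=O_p(N^{-1/2}).
\]
Thus $\delta(\hat f,\nu)=O_p(N^{-1/4})$.

The sequence $\hat f_2,\dots,\hat f_{m-1}$ is nonnegative and concave, with a sum of at most $m$. Comparison with the triangle under its graph bounds its maximum by $2m/(m-3)$. Concavity and nonnegativity then bound its slopes on $[1/4,3/4]$. For large $N$, it follows that $\hat f-\nu$ is Lipschitz on the vertices in that interval, with an absolute constant $\Lambda$.

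Let $b:=N^{-1/12}$ and $u(t):=\max(b-|t-1/2|,0)$. This function is $1$-Lipschitz, and $S:=m^{-1}\sum_ju(\mathbf{a}_j)\sim b^2$. For large $N$,
\[
|\hat f_i-\nu_i|\leq\frac{1}{mS}\Big|\sum_ju(\mathbf{a}_j)(\hat f_j-\nu_j)\Big|+\Lambda b\leq\frac{\delta(\hat f,\nu)}{S}+\Lambda b=O_p(N^{-1/12}).
\]
Since $\nu_i=\mu^{\star}(1/2)+O(1/m)$, the result follows.
\done

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Afriat, S. N. (1972). Efficiency estimation of production functions. \textit{International Economic Review, 13}(3), 568--598.

Bigot, J., Cazelles, E., \& Papadakis, N. (2019). Data-driven regularization of Wasserstein barycenters with an application to multivariate density registration. \textit{Information and Inference, 8}(4). arXiv:1804.08962.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. \textit{The Annals of Probability, 3}(1), 146--158.

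Cumings-Menon, R. (2017). Shape-constrained density estimation via optimal transport. arXiv:1710.09069.

Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. \textit{Advances in Neural Information Processing Systems}, 2292--2300.

Cuturi, M., \& Peyré, G. (2016). A smoothed dual approach for variational Wasserstein problems. \textit{SIAM Journal on Imaging Sciences, 9}(1), 320--343.

Dafermos, S. (1988). Sensitivity analysis in variational inequalities. \textit{Mathematics of Operations Research, 13}(3), 421--434.

Dümbgen, L., \& Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. \textit{Bernoulli, 15}(1), 40--68.

Evans, L. C., \& Gariepy, R. F. (1992). \textit{Measure Theory and Fine Properties of Functions}. CRC Press.

Grenander, U. (1956). On the theory of mortality measurement. \textit{Scandinavian Actuarial Journal, 1956}(2), 125--153.

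King, A. J., \& Rockafellar, R. T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. \textit{Mathematics of Operations Research, 18}(1), 148--162.

Klatt, M., Tameling, C., \& Munk, A. (2020). Empirical regularized optimal transport: Statistical theory and applications. \textit{SIAM Journal on Mathematics of Data Science, 2}(2). arXiv:1810.09880.

Koenker, R., \& Mizera, I. (2010). Quasi-concave density estimation. \textit{The Annals of Statistics, 38}(5), 2998--3027.

Léger, F. (2021). A gradient descent perspective on Sinkhorn. \textit{Applied Mathematics and Optimization, 84}. arXiv:2002.03758.

Luise, G., Rudi, A., Pontil, M., \& Ciliberto, C. (2018). Differential properties of Sinkhorn approximation for learning with Wasserstein distance. \textit{Advances in Neural Information Processing Systems}. arXiv:1805.11897.

Matsuda, T., \& Wong, T.-K. L. (2026). Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.

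Villani, C. (2003). \textit{Topics in Optimal Transportation}. American Mathematical Society.
\endgroup

\end{document}
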